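# Why Is Approval Voting Almost Optimal Given Approval Votes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given noisy $k$-approval votes, one would like the alternative that is most likely to be the best to be one with the most approvals. Procaccia and Shah settled when this happens under the Mallows model with very low or very high noise, for five distances between rankings. We give a short, self-contained proof of their theorem, in a slightly stronger form. The same tools yield their other main results without computer assistance. We also show that their conjectured extension to all noise levels is false.

## 1 Introduction

Suppose that each worker on a crowdsourcing platform marks the $k$ alternatives she likes best. The obvious way to pick a winner is *approval voting*: choose an alternative with the most marks. A statistician would instead posit a hidden true ranking, and compute the *maximum likelihood estimate* (MLE) of its top alternative. Do the two methods agree?

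Procaccia and Shah [6] studied this question under the Mallows model [5]. They showed that the methods agree exactly under the Kendall tau distance, but not under four other distances. Their most demanding result, Theorem 3, says that at either extreme of the noise spectrum every MLE best alternative is nevertheless an approval winner, with one exceptional case. Later work has examined sample complexity [2] and ballots of varying size [1], but we know of no other proof of this theorem.

The original proof rests on five lemmas, one of which is imported from Caragiannis et al. [3]. At low noise, it brings opinion profiles into a normal form and optimizes over all true rankings. For two of the distances, it then needs a case analysis and a count of tied optima.

**Our Approach.** We never optimize over true rankings. To compare alternatives $a$ and $b$ at low noise, we pair each ranking that starts with $a$ with the ranking in which $a$ and $b$ trade places. If $a$ has more approvals, it wins or ties *every pair*. At high noise, a direct check on one adjacent transposition replaces the imported lemma.

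Several ingredients come from [6]: the pairing (their tool for the Kendall tau distance), the expansions at both extremes, the minimum distances in Lemma 1(1), the use of conjugation, the inequalities (5) together with their Cayley and Hamming cases, and the seven-vote example. Distances induced on sets of top alternatives were studied earlier by Critchlow [4], and our adjacent exchange is a special case of a monotonicity property in [3]. We prove everything that we use.

**Our results.** Theorems 1–3 below are numbered as in [6], and imply their counterparts there. The main one is Theorem 3, whose proof needs only identity (3) and Lemma 1. In Theorem 1, a single five-vote profile, checked by hand, replaces two computer-verified profiles. Theorem 4 refutes Conjecture 1 of [6], and shows that the noise thresholds in Theorem 3 must depend on the number of voters.

## 2 Model

The alternatives are $[m]=\{1,\dots,m\}$. A *ranking* is a permutation $\sigma$ of $[m]$, where $\sigma(t)$ is the alternative in position $t$. Each of our distances has the form $d(\pi,\sigma)=\|\sigma^{-1}\pi\|=\|\pi^{-1}\sigma\|$, where $\|\tau\|$ is defined as follows.

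- *Kendall tau (KT):* the number of inversions of $\tau$.
- *Footrule (FR):* $\sum_t|\tau(t)-t|$.
- *Maximum displacement (MD):* $\max_t|\tau(t)-t|$.
- *Cayley (CY):* the least number of transpositions with product $\tau$, which equals $m$ minus the number of cycles of $\tau$.
- *Hamming (HM):* the number of points that $\tau$ moves.

For CY and HM, $\|\tau\|$ depends only on the cycle type, so it is invariant under conjugation.

Fix $\varphi\in(0,1)$. Given the true ranking $\sigma$, each of $n$ voters independently draws a ranking $\pi$ with probability proportional to $\varphi^{d(\pi,\sigma)}$, and approves the set $\pi([k])$. The votes form a *profile* $V=(V_1,\dots,V_n)$. The score $\mathrm{sc}(a)$ is the number of votes containing $a$, and the *approval winners* are the alternatives of maximum score. When $k=2$, we write $n_{uv}$ for the number of votes equal to $\{u,v\}$.

Define
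$$
w(S)=\sum_{\tau:\,\tau([k])=S}\varphi^{\|\tau\|},\qquad P(V,\sigma)=\prod_{i=1}^n w\big(\sigma^{-1}(V_i)\big),\qquad L(V,a)=\sum_{\sigma:\,\sigma(1)=a}P(V,\sigma).\tag{1}
$$
Substituting $\tau=\sigma^{-1}\pi$ shows that $P(V,\sigma)$ is the probability of $V$ given $\sigma$, up to a constant factor. The *MLE best alternatives* are the maximizers of $L(V,\cdot)$.

The quantities in (1) are polynomials in $\varphi$ with nonnegative coefficients. The *order* of such a polynomial, denoted $\operatorname{ord}$, is its smallest exponent. Orders add under multiplication, and a polynomial of smaller order is larger for all sufficiently small $\varphi$.

## 3 Optimal Voting Rules

We assign a cost $g(t)$ to each position $t$, and write $g(S)=\sum_{t\in S}g(t)$.

| Distance | KT | FR | CY | HM |
|---|---|---|---|---|
| $g(t)$ | $t$ | $2t$ | $\mathbb I[t>k]$ | $2\cdot\mathbb I[t>k]$ |

The cost of a ranking is
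$$
E(\sigma)=\sum_{i=1}^n\Big(g\big(\sigma^{-1}(V_i)\big)-g([k])\Big)=\sum_{t=1}^m g(t)\,\mathrm{sc}(\sigma(t))-n\,g([k]).\tag{2}
$$
Fix alternatives $a\ne b$. If $\sigma(1)=a$ and $\sigma(t)=b$, let $\sigma'$ be the ranking with $a$ and $b$ exchanged. This pairs the terms of $L(V,a)$ bijectively with those of $L(V,b)$, and
$$
E(\sigma')-E(\sigma)=\big(g(t)-g(1)\big)\big(\mathrm{sc}(a)-\mathrm{sc}(b)\big).\tag{3}
$$
Our only lemma connects costs to likelihoods.

**Lemma 1.** *For every profile $V$ and ranking $\sigma$:*

1. *Under FR, CY and HM, $\operatorname{ord}P(V,\sigma)=E(\sigma)$.*
2. *Under MD with $m=5$ and $k=2$, $\operatorname{ord}P(V,\sigma)=2n+\mathrm{sc}(\sigma(5))-2n_{\sigma(1)\sigma(2)}-n_{\sigma(1)\sigma(3)}$.*

*Proof.* For part 1, it suffices to show that $\operatorname{ord}w(S)=g(S)-g([k])$. Let $\tau([k])=S$ and $r=|S\setminus[k]|$. Then $\tau$ moves all $2r$ points of $S\triangle[k]$, so $\|\tau\|\ge 2r$ under HM and $\|\tau\|\ge r$ under CY. Under FR,
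$$
\|\tau\|\ \ge\ \sum_{t\le k}(\tau(t)-t)+\sum_{t>k}(t-\tau(t))\ =\ 2\sum_{t\in S}t-2\sum_{t\le k}t.\tag{4}
$$
Each of the three bounds equals $g(S)-g([k])$. All are attained by a product of $r$ disjoint transpositions matching $[k]\setminus S$ with $S\setminus[k]$.

For part 2, $\tau([2])=S$ forces $\|\tau\|\ge\max S-2$. If $S=\{2,3\}$, it also forces $\|\tau\|\ge2$, since $\tau^{-1}(1)\ge3$. Listing $S$ and then its complement, each in increasing order, attains these bounds. Thus
$$
\operatorname{ord}w(S)=2+\mathbb I[5\in S]-2\cdot\mathbb I[S=\{1,2\}]-\mathbb I[S=\{1,3\}],
$$
and we sum over the votes. ∎

A reader interested only in the main theorem may now skip to Section 4. The next two results are not needed there.

For the first, name five alternatives $a,b,x,y,z$, and let
$$
U=\big(\{a,b\},\ \{a,b\},\ \{x,y\},\ \{y,z\},\ \{x,z\}\big).
$$
Every alternative has score 2, so all five are approval winners.

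**Theorem 1.**

1. *Under each of FR, MD, CY and HM, we have $L(U,a)\ne L(U,x)$ for all but finitely many $\varphi$. For these $\varphi$, some approval winner is not an MLE best alternative.*
2. *Under KT, for every profile and every $\varphi\in(0,1)$, the MLE best alternatives are exactly the approval winners.*

*Proof.* For part 1, we show that $L(U,a)$ and $L(U,x)$ are different polynomials. Under MD, Lemma 1 gives them orders $12-4=8$ and $12-3=9$.

Under the other three distances, all the $P(U,\sigma)$ have the same order, because all scores are equal. We therefore compare lowest coefficients. The lowest coefficient $\mu(S)$ of $w(S)$ counts the permutations that attain the bound in the proof of Lemma 1.

- Under HM, these permutations map $[2]\setminus S$ and $S\setminus[2]$ onto each other and fix all other points, so $\mu(S)=(r!)^2$. Under CY they must also be involutions, so $\mu(S)=r!$. Thus $\mu(S)=1$ unless $S\cap[2]=\emptyset$, in which case it is $\rho=4$ or $\rho=2$, respectively. Exactly $5-2-2+n_{\sigma(1)\sigma(2)}$ votes contain neither $\sigma(1)$ nor $\sigma(2)$. So the lowest coefficient of $P(U,\sigma)$ is proportional to $\rho^{n_{\sigma(1)\sigma(2)}}$.

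- Under FR, equality in (4) means $\tau(2)\ge2$, $\tau(3)\le3$ and $\tau(4)\le4$. The first two positions can be filled in $2^{\mathbb I[1\notin S]}$ ways. The last three can be filled in $1$, $2$, $4$ or $6$ ways, according as $S\cap\{4,5\}$ is $\emptyset$, $\{4\}$, $\{5\}$ or $\{4,5\}$. With $\rho=3/4$, this gives
$$\mu(S)=2^{\mathbb I[1\notin S]}\,2^{\mathbb I[4\in S]}\,4^{\mathbb I[5\in S]}\,\rho^{\mathbb I[S=\{4,5\}]}.$$
Since all scores are equal, the lowest coefficient of $P(U,\sigma)$ is proportional to $\rho^{n_{\sigma(4)\sigma(5)}}$.

Put $R(u)=\sum_{v\ne u}\rho^{n_{uv}}$. Up to a positive factor independent of $u$, the lowest coefficient of $L(U,u)$ is $R(u)$ in the first case, and a constant minus $R(u)$ in the second. Part 1 follows from
$$
R(a)-R(x)=(\rho^2+3)-(2\rho+2)=(\rho-1)^2\ne0.
$$

For part 2, let $\tau([k])=S=\{s_1<\dots<s_k\}$. There are $\sum_j(s_j-j)=g(S)-g([k])$ inversions between the first $k$ positions and the rest. The other inversions depend only on the relative orders within the two blocks, and these range freely whatever $S$ is. Hence $P(V,\sigma)=C\varphi^{E(\sigma)}$, with $C>0$ independent of $\sigma$. By (3), every difference $P(V,\sigma)-P(V,\sigma')$ has the sign of $\mathrm{sc}(a)-\mathrm{sc}(b)$. So does their sum, $L(V,a)-L(V,b)$. ∎

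The pairing also handles plurality ($k=1$) and veto ($k=m-1$) votes under any *neutral* noise model, that is, one invariant under renaming the alternatives. Let $p_t$ and $q_t$ be the probabilities that a voter ranks the true $t$-th alternative first and last, respectively.

**Theorem 2.** *Under a neutral noise model, the MLE best alternatives are exactly the approval winners for plurality votes if $p_1>p_t>0$ for all $t\ge2$, and for veto votes if $0<q_1<q_t$ for all $t\ge2$.*

*Proof.* The probability of $V$ given $\sigma$ is $\prod_jp_j^{\mathrm{sc}(\sigma(j))}$ or $\prod_jq_j^{n-\mathrm{sc}(\sigma(j))}$, respectively. Its ratio to the probability given $\sigma'$ is $p_1/p_t$ or $q_t/q_1$, raised to the power $\mathrm{sc}(a)-\mathrm{sc}(b)$. Both bases exceed 1, so we conclude as for KT. ∎

## 4 High Noise and Low Noise

Theorem 1 shows that the likelihood can separate alternatives with equal scores. The main theorem says that, with one exception, it respects strict differences in score at both extremes of noise.

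**Theorem 3.**

1. *For all $m$ and $n$ there are $\varphi_0,\varphi_1\in(0,1)$ with the following property. Suppose that $\varphi\le\varphi_0$ and the distance is FR, CY or HM, or that $\varphi\ge\varphi_1$ and the distance is FR, CY, HM or MD. Then for every $k\in[m-1]$ and every profile $V$ of $n$ $k$-approval votes,*
$$\mathrm{sc}(a)>\mathrm{sc}(b)\ \Longrightarrow\ L(V,a)>L(V,b).$$
*In particular, every MLE best alternative is an approval winner.*
2. *Under MD, there is a profile of seven 2-approval votes over five alternatives in which, for all sufficiently small $\varphi$, no MLE best alternative is an approval winner.*

*Proof.* Given $m$ and $n$, there are finitely many profiles. For part 1 we may therefore fix the distance, $k$, $V$, and alternatives with $\mathrm{sc}(a)>\mathrm{sc}(b)$.

**Low noise.** Consider a pair $\sigma,\sigma'$, with $\sigma(1)=a$ and $\sigma(t)=b$.

If $g(t)>g(1)$, then (3) and Lemma 1 give $P(V,\sigma)>P(V,\sigma')$ for small $\varphi$. This case occurs at least when $t=m$.

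Otherwise, the distance is CY or HM and $t\le k$. The transposition $s=(1\ t)$ then preserves $[k]$, so conjugation by $s$ gives $w(s(S))=w(S)$ for all $S$. As $\sigma'=\sigma s$, we get $P(V,\sigma)=P(V,\sigma')$.

Summing over the pairs yields $L(V,a)>L(V,b)$.

**High noise.** Let $D_j=\sum_{\tau:\,\tau(1)=j}\|\tau\|$. We claim that
$$
D_1<D_2\le\dots\le D_m.\tag{5}
$$
Let $s=(j\ \ j{+}1)$. The map $\tau\mapsto s\tau$ is a bijection from the permutations counted by $D_j$ to those counted by $D_{j+1}$.

- *FR and MD.* The displacement at position 1 rises from $j-1$ to $j$. The only other displacement that changes is at $t=\tau^{-1}(j+1)\ge2$, and it changes by one. It falls only if $t\le j$, in which case it was at most $j-1$. So neither the sum nor the maximum decreases. Both increase when $\tau$ is the identity.
- *CY and HM.* For $j=1$, the map splices the fixed point 1 into another cycle, which increases $\|\tau\|$. For $j\ge2$, conjugating by $s$ instead shows that $D_j=D_{j+1}$.

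This proves (5). Consequently, the average $\alpha$ of $D_1,\dots,D_k$ is smaller than the average $\beta$ of $D_{k+1},\dots,D_m$.

At $\varphi=1$, every $w(S)$ equals $K=k!\,(m-k)!$, so $L(V,a)=L(V,b)$. By the product rule, the derivative of $L(V,u)$ at $\varphi=1$ is
$$
K^{n-1}\sum_{i=1}^n\ \sum_{\pi:\,\pi([k])=V_i}\ \sum_{\sigma:\,\sigma(1)=u}\|\pi^{-1}\sigma\|\ =\ K^n\big(\mathrm{sc}(u)\,\alpha+(n-\mathrm{sc}(u))\,\beta\big).
$$
Indeed, the innermost sum is $D_{\pi^{-1}(u)}$. Over the $K$ choices of $\pi$, the position $\pi^{-1}(u)$ is uniform on $[k]$ if $u\in V_i$, and on $[m]\setminus[k]$ otherwise. Thus $L(V,a)-L(V,b)$ vanishes at 1 with a negative derivative, and is positive just below 1.

**Part 2.** Add the votes $\{x,a\}$ and $\{x,b\}$ to $U$. The scores of $x,a,b,y,z$ become $4,3,3,2,2$, so $x$ is the only approval winner. By Lemma 1, every ranking that starts with $x$ has order at least $14+2-2-1=13$, whereas $(a,b,x,y,z)$ has order $14+2-4-1=11$. So $a$ has a higher likelihood than $x$ for small $\varphi$. ∎

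## 5 Fixed Noise

Conjecture 1 of [6] asserts that under FR, CY and HM, every MLE best alternative is an approval winner for *all* $\varphi\in(0,1)$. A small example shows otherwise.

Take CY with $m=4$, $k=2$ and $\varphi=1/3$. According as $|S\cap[2]|$ is $2$, $1$ or $0$, the weight $w(S)$ is $(1+\varphi)^2$, $\varphi(1+\varphi)^2$ or $2\varphi^2(1+\varphi)$. These values are in the ratio $6:2:1$. On alternatives $a,b,c,z$, let $V$ consist of 13 votes with $n_{ab}=n_{ac}=2$, $n_{az}=4$ and $n_{bc}=5$. Then $a$ is the only approval winner. Yet summing over the second-ranked alternative gives
$$
\frac{L(V,a)}{L(V,b)}=\frac{6^2\cdot2^{11}+6^2\cdot2^{11}+6^4\cdot2^4}{6^2\cdot2^{11}+6^5\cdot2^4+2^{11}}=\frac{168192}{200192}<1.
$$
In fact, the conjecture fails at almost every noise level.

**Theorem 4.** *Under each of FR, MD, CY and HM, for all but finitely many $\varphi\in(0,1)$, there is a profile of 2-approval votes over five alternatives in which no MLE best alternative is an approval winner.*

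*Proof.* By Theorem 1, we may assume that $L(U,\cdot)$ is not constant. Call a profile *balanced* if all five scores are equal. Write $\sigma\sim\pi$ if $P(Y,\sigma)=P(Y,\pi)$ for every balanced $Y$. This equivalence relation is invariant under renaming the alternatives, so its classes are the left cosets of a subgroup $H$.

If $H$ were transitive, each coset would put every alternative first equally often. Since $U$ is balanced, $L(U,\cdot)$ would then be constant. So $H$ is not transitive, and in each class some alternative is never first.

Choose a balanced profile $W$ for which the set $M$ of maximizers of $P(W,\cdot)$ is as small as possible. For every balanced $Y$, the function $P(Y,\cdot)$ is constant on $M$. Otherwise, $Y$ together with many copies of $W$ would have fewer maximizers. Hence $M$ is a single class, and some alternative $u$ is first in no ranking of $M$.

Take $N$ copies of $W$ and add two distinct votes containing $u$. Then $u$ is the only approval winner. As $N\to\infty$, every ranking outside $M$ becomes exponentially less likely than those in $M$. So for large $N$, $u$ is not an MLE best alternative. ∎

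## 6 Discussion

The statement of Theorem 3 in [6] leaves implicit what the thresholds may depend on, and its proof treats one profile at a time. Theorem 4 shows that the dependence on $n$ in our statement is unavoidable in each of the seven cases, already for five alternatives. It would be interesting to determine how quickly the best thresholds approach 0 and 1 as $n$ grows, and how far the score of an MLE best alternative can fall below the maximum at a fixed noise level.

## References

[1] T. Allouche, J. Lang, and F. Yger. Truth-tracking via approval voting: Size matters. In *Proc. of AAAI*, 2022. arXiv:2112.04387.

[2] I. Caragiannis and E. Micha. Learning a ground truth ranking using noisy approval votes. In *Proc. of IJCAI*, pages 149–155, 2017.

[3] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3), 2016.

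[4] D. E. Critchlow. *Metric Methods for Analyzing Partially Ranked Data*. Lecture Notes in Statistics 34. Springer, 1985.

[5] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[6] A. D. Procaccia and N. Shah. Is approval voting optimal given approval votes? In *Proc. of NIPS*, pages 1801–1809, 2015.
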